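# Learning the Layer Type Can Be Exponentially Faster than Cross-Validating It

Claude

*Autonomous unpublished manuscript*

## Abstract

The learnable graph convolutional attention layer (L-CAT) uses two trainable scalars to interpolate between graph convolution (GCN), graph attention (GAT) and attention on convolved features (CAT). It was proposed as a cheap substitute for cross-validating the layer type. We prove that it can be exponentially more powerful. First, we study a contextual block model whose labels come from a GAT with an unknown direction and an unknown smooth score profile. If degrees are large and communities carry even an inverse-polynomial amount of information about the label, gradient descent on L-CAT reaches the optimal loss in polynomial time. The layer starts as a CAT and turns itself into a GAT. On one such dataset, GCN and CAT are near chance for all weights, and training a GAT takes exponential time, although a GAT generated the labels. Second, we give a dataset on which L-CAT reaches 99% accuracy in polynomial time, while *every* frozen value of the two scalars stays near chance, for every score network and loss. The lower bounds are unconditional for noisy gradient methods, and extend to all polynomial-time training under a lattice assumption.

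## 1 Introduction

A basic choice in the design of a graph neural network is how a node weighs its neighbors. GCNs (Kipf & Welling, 2017) weigh them equally, and GATs (Veličković et al., 2018) score their features. CATs (Javaloy et al., 2023) score the features after one convolution. None of the three is always best, so Javaloy et al. introduced L-CAT, which contains all of them and learns its position among them by gradient descent.

If L-CAT merely selected a layer, it would save a constant factor per layer over trying each one. Its experiments suggest more. On *ogbn-proteins*, with one head and the default initialization, GCN, GATv2 and CATv2 reach a test AUC of 61.1, 59.9 and 64.3, whereas L-CATv2 reaches 79.1. Expressiveness cannot explain this gap, since GCN reaches 80.1 from another initialization. This raises the question of whether learning the interpolation can find weights that no fixed layer can find.

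We show that it can, by an exponential margin. Convolved features and raw features have different uses. Convolution suppresses irrelevant directions, so the gradient points to the right weights even from a random start. It also blurs the detail that determines the label. Raw features keep this detail, but their loss can be exponentially flat. L-CAT shares its weights between the two, and so it can learn on the former and predict with the latter. Our results are as follows.

- **Fixed layers fail** (Thm. 1). On a contextual block model labelled by a GAT, none of GCN, GAT and CAT can be trained noticeably above chance in subexponential time.
- **L-CAT converges globally** (Thm. 2). For every smooth teacher in this model whose label is slightly correlated with the communities, gradient descent reaches the optimal loss once the degree is polynomially large. All parameters are trained together, with one step size and no schedule.
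- **A finer grid does not help** (Thm. 4). On a second dataset the separation holds against the entire continuum of frozen interpolations, with arbitrary score networks.

To our knowledge, these are the first training guarantee for L-CAT and the first superpolynomial separation between learning an architectural parameter and cross-validating it.

## 2 Preliminaries

**The layer.** Node $i$ has features $h_i$ and neighbors $N_i$, and $N_i^*=N_i\cup\{i\}$. Given a score function $\alpha$ and $\lambda_1,\lambda_2\in[0,1]$, L-CAT computes

$$\tilde h_i=\frac{h_i+\lambda_2\sum_{\ell\in N_i}h_\ell}{1+\lambda_2|N_i|},\qquad \gamma_{ij}=\frac{\exp(\lambda_1\alpha(\tilde h_i,\tilde h_j))}{\sum_{\ell\in N_i^*}\exp(\lambda_1\alpha(\tilde h_i,\tilde h_\ell))}.\tag{1}$$

We call $\tilde h_i$ the *query* and the $\tilde h_j$ the *keys*. The logits are $f(\sum_{j\in N_i^*}\gamma_{ij}W_vh_j+b_v)$, with $f$ elementwise and strictly increasing. The prediction is the first index of a largest logit. GCN is $\lambda_1=0$, GAT is $(\lambda_1,\lambda_2)=(1,0)$, and CAT is $(1,1)$.

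**The task.** An example is the two-hop neighborhood of a root $o$ whose features are zero. The root has neighbors $1,\dots,r$, where $r\ge2$ is fixed, and each of them has $D$ further *outer* neighbors, all distinct. Neighbor $j$ has features $(X_j,e_j)$, where the one-hot *tag* $e_j$ names a class. Outer nodes have zero tags. The root's label $y\in[r]$ is the tag of one neighbor, so the layer must decide which neighbor to attend to.

The *standard readout* lets $W_v$ extract the tag, with $b_v=0$ and $f=\log$. Writing $\Psi_j=\lambda_1\alpha(\tilde h_o,\tilde h_j)$, its cross-entropy is

$$L=\mathbb E\Big[\log\sum_{j=1}^re^{\Psi_j}-\Psi_y\Big].\tag{2}$$

**Training.** Let $\theta$ denote the trainable parameters. Our positive results use projected gradient descent,

$$\theta_{n+1}=\mathrm{Proj}\big(\theta_n-\eta(\nabla L(\theta_n)+\mathrm{err}_n)\big),\qquad|\mathrm{err}_n|\le\tau,\tag{3}$$

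where the errors are otherwise arbitrary. This covers minibatches of polynomial size (App. A.2), and Gaussian noise of small inverse-polynomial variance.

Our negative results concern *noisy gradient methods*. Such a method observes $\nabla L(\theta_n)+\mathcal N(0,\tau^2I)$ for $T$ steps. It chooses each iterate, including the first, as any function of its past observations and its own randomness. Momentum, Adam and random restarts are all allowed. It may use any loss $L=\mathbb E\,\ell(\theta;\text{input},y)$ for which $\nabla L=\mathbb E\nabla\ell$ and $\mathbb E|\nabla\ell(\theta;\text{input},j)|^2\le\Gamma^2$ for all $\theta$ and $j$, where $\Gamma\ge1$.

Our hard datasets depend on a uniformly random unit vector $\mu\in\mathbb R^d$. A model **stays at chance** if every noisy gradient method ends with

$$\text{accuracy}\le\frac1r+\frac C{\sqrt{\log d}}\qquad\text{with probability at least }1-\Big(1+\frac{T\Gamma}\tau\Big)e^{-cd}$$

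over $\mu$ and the run. By a union bound, $e^{cd/3}$ separate runs of such models, each with $T\Gamma/\tau\le e^{cd/3}$, all fail with high probability. No validation rule can then pick a good one.

Throughout, $c,C>0$ depend only on $r$ and on the constants $p,B$ introduced below. Statements about the hard datasets assume that $d$ is large.

## 3 Previous work

The theory of convolution and attention on the contextual stochastic block model (Deshpande et al., 2018) mainly asks when good weights exist. Baranwal et al. (2021) treat GCN, Fountoulakis et al. (2023) and Ma et al. (2025) treat GAT, and Javaloy et al. (2023) treat CAT. The attention weights in these constructions are set by hand from the true parameters. Du et al. (2025) bound the Rademacher complexity of an interpolation between GCN and GAT, which controls the statistical cost of tuning it. Kiani et al. (2024) prove correlational query lower bounds for learning graph networks.

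L-CAT is a small instance of differentiable architecture search (Liu et al., 2019). Guarantees in that area include convergence to stationary points (Li et al., 2021) and generalization of the selected architecture (Oymak et al., 2021). They do not show that joint training can beat exhaustive search.

### 3.1 On the limitations of gradient-based learning

The cost of finding a hidden direction by gradient descent grows with the information exponent of the target (Ben Arous et al., 2021). For periodic targets the gradient is exponentially uninformative (Shamir, 2018), and learning is as hard as worst-case lattice problems (Bruna et al., 2021; Song et al., 2021). Our computational lower bounds adapt these arguments, together with the noisy-gradient analysis of Abbe & Sandon (2020).

Two works are closest to Thm. 2. Bietti et al. (2022) learn a direction and an unknown profile using a shared projection and frozen biases, a design that we adopt. Their sample bound is about $d^k$ at information exponent $k$. Mousavi-Hosseini et al. (2023) remove this dependence by normalization, when the input covariance has a large spike along the target. We use their normalization, and convolution supplies the spike. In their setting, the spiked input determines the label. In ours, the spiked input is almost useless for prediction and the informative input has no spike, so training must move from one to the other.

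Abbe et al. (2023) prove that parities become easier when rare easy examples are presented first. Our second dataset also contains rare easy examples, but the data are never reordered.

## 4 Fixed layers: a hard example

As in Javaloy et al. (2023), the community means lie on a line through a unit vector $\mu$, but we allow many communities. Fix $p\in(0,1)$ with $pD$ an integer, and let $\kappa\in[\frac12,1]$.

A community draws a position $z\sim\mathcal N(0,\kappa)$, and its members draw independent features from $\mathcal N(z\mu,I-\kappa\mu\mu^\top)$. Each feature vector is therefore standard Gaussian. The root's neighbors lie in independent communities with positions $z_1,\dots,z_r$. Of the outer neighbors of $j$, exactly $pD$ share its community, and each of the others has a fresh community.

The label comes from a GAT on the raw features:

$$\Pr(y=j\mid\text{features, communities})\propto\exp g_*(x_j),\qquad x_j=\langle\mu,X_j\rangle.$$

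The profile $g_*\in C^4$ satisfies $|g_*^{(k)}|\le B\omega^k$ for $0\le k\le4$, where $B\ge1$ is a constant and $\omega\ge1$ may grow with $d$. Let $L_*$ be the teacher's cross-entropy, which is the smallest possible. We measure what a community reveals about the label by

$$v=\mathrm{Var}\big(\Pr(y=1\mid z_1)\big).$$

The three-class task of Javaloy et al. asks for the parity of a position on the line. Its analogue here is the **periodic instance**:

$$g_*(x)=B\cos\omega x,\quad\omega=6\sqrt d,\quad\nu=\sqrt{\log d},\quad\kappa=1-\nu^2/\omega^2,\quad p=\tfrac12,\quad D=2d^4.$$

We fix $B$ so large that the teacher has accuracy at least $0.999$ when the phases $\omega x_j$ are independent and uniform modulo $2\pi$.

**Theorem 1.** *On the periodic instance, the following hold for arbitrary $\alpha$, $W_v$, $b_v$ and $f$.*

*(a) If $\lambda_1=0$ or $\lambda_2\ge1/D$, the accuracy is at most $1/r+C/\sqrt{\log d}$, even when the weights are chosen knowing $\mu$. This covers GCN and CAT.*

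*(b) GAT stays at chance, as does every model that reads only $X_1,\dots,X_r$.*

Thus cross-validation must choose between two layers that cannot represent the teacher and one that cannot find it. All proofs are in App. A.

## 5 L-CAT: learning through interpolation

We use the standard readout and a score with one projection and one hidden layer. Let $\tilde X_j$ be the key of $j$ without its tag, and set

$$\alpha(\tilde h_o,\tilde h_j)=g_a(U_j),\quad U_j=\frac{\langle w,\tilde X_j\rangle}{(\mathbb E\langle w,\tilde X_j\rangle^2)^{1/2}},\quad g_a(u)=\sum_{|k|\le\Delta^{-2}}\frac{a_k}{\sqrt\Delta}\Big(1-\Big|\frac u\Delta-k\Big|\Big)_+.\tag{4}$$

Here $1/\Delta$ is an integer, and each tent is a combination of three LeakyReLU units. The denominator is a batch normalization internal to the layer. We train $\theta=(w,a,\lambda_1,\lambda_2)$. The projection in (3) clips $\lambda_1,\lambda_2$ to $[0,1]$ and each $a_k$ to $[-B\sqrt\Delta,B\sqrt\Delta]$. After each step we rescale $w$ to unit length, which does not change the output.

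**Theorem 2.** *Consider any dataset of §4 with $d\ge3$ and $v>0$. Let $\epsilon,\delta\in(0,1)$ and*

$$D\ge\frac{Cd\,\omega^2}{v\,\delta^2}.$$

*Start from $a=0$, $\lambda_1=\lambda_2=1$ and a uniformly random unit vector $w$. There are $T,\eta^{-1},\tau^{-1},\Delta^{-1}\le\mathrm{poly}(D/\epsilon)$, not depending on $\mu$ or $g_*$, such that with probability at least $1-\delta$ the iterate $\theta_T$ of (3) satisfies*

$$L(\theta_T)\le L_*+\epsilon\qquad\text{and}\qquad\lambda_2D\le\epsilon.$$

The information exponent plays no role in this bound. The second inequality says that the outer neighbors together have weight at most $\epsilon$ in the key, so the layer has become a GAT.

**Corollary 3.** *On the periodic instance, the model (4) reaches accuracy $0.99$ in $\mathrm{poly}(d)$ steps with probability $1-O(d^{-1/2})$. If $(\lambda_1,\lambda_2)$ is frozen anywhere in $[0,1]^2$, the same model with the same loss stays at chance.*

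To see the mechanism, let $\rho$ be the correlation between $U_j$ and $x_j$. Write $w=m\mu+w_\perp$, $t=\lambda_2D$, $q=p\kappa$ and $V=p^2\kappa(1-\kappa)+(1-q)/D$. Then

$$\rho^{-2}-1=\underbrace{\frac{t^2V}{(1+qt)^2}}_{R_1\text{: graph noise}}+\underbrace{\frac{|w_\perp|^2}{m^2}\cdot\frac{1+t^2/D}{(1+qt)^2}}_{R_2\text{: feature noise}}.\tag{5}$$

At a random $w$, the term $R_2$ has order $d$ for GAT and $d/D$ for CAT. This gives CAT a usable gradient. Once $w$ is aligned with $\mu$, only $R_1$ remains, and it decreases with $\lambda_2$.

The main step of the proof shows that a learned profile always rewards a larger $|\rho|$, whatever the teacher. The predictions agree qualitatively with three observations of Javaloy et al.: CAT trains faster than GAT, its advantage grows with the degree, and L-CAT is insensitive to initialization.

## 6 Beyond the three layer types

For $0<\lambda_2<1/D$, Cor. 3 concerns only the normalized score (4). The reason is that the covariance of the keys then depends on $\mu$, and another network might exploit this. We now remove the restriction with a dataset whose features carry no information about $\mu$.

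Keep $\omega,\nu,B$ from the periodic instance, and let $D=d$. For each $j$, let $Y_j$ be a standard Gaussian plus a uniform variable on $[0,2\pi/\omega]$, and let $\xi_j\sim\mathcal N(0,1)$. All draws are independent. Each example of the **mixed dataset** has one of two types.

| Type | Probability | $Z_j\in\mathbb R^d$ | $X_j$ | $H_j$ |
|---|---|---|---|---|
| I (feature noise) | $d^{-3}$ | $\mathcal N(0,\omega^{-2}I)$ | $(Y_j+\xi_j,\ Z_j)$ | $(Y_j,\ Z_j)$ |
| II (graph noise) | $1-d^{-3}$ | $\mathcal N(0,I)$ | $(Y_j,\ Z_j)$ | $(Y_j+\nu\xi_j/\omega,\ Z_j)$ |

Every outer neighbor of $j$ has features $(1+1/D)H_j$. The label equals $j$ with probability proportional to $\exp(B\cos\phi_j)$, where $\phi_j=\omega(Y_j+\langle\mu,Z_j\rangle)$.

**Theorem 4.** *On the mixed dataset, with the standard readout, the following hold.*

*(a) Let $\alpha=B\cos(\omega\langle(1,w),\tilde X_j\rangle)$, with $w\in\mathbb R^d$ unconstrained. For every $\mu$, the iteration (3) started from $(w,\lambda_1,\lambda_2)=(0,0,1)$ reaches accuracy $0.99$, with $T,\eta^{-1},\tau^{-1}\le\mathrm{poly}(d)$.*

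*(b) If $\lambda_2$ is frozen at any value in $[0,1]$, the layer stays at chance. This holds for every score network and every loss, whether or not $\lambda_1$ is trained.*

The noisy-gradient model can be traded for a cryptographic assumption. *Continuous LWE* asks to distinguish independent samples $(Z,\ \omega\langle\mu,Z\rangle+d^{-k}\xi\bmod2\pi)$, with $Z$ and $\xi$ standard Gaussian, from samples whose second entry is uniform and independent of $Z$. Bruna et al. (2021) prove the following for $2\sqrt{2\pi d}\le\omega\le\mathrm{poly}(d)$ and every fixed $k>0$. A polynomial-time distinguisher with non-negligible advantage gives a polynomial-time quantum algorithm that approximates worst-case GapSVP and SIVP within polynomial factors.

**Corollary 5.** *Suppose that no such quantum algorithm exists. Then no polynomial-time learner reaches expected accuracy $1/r+0.01$ from labelled examples if its training and test inputs are only*

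- *$X_1,\dots,X_r$, on the periodic instance; or*
- *the keys and the query at one frozen $\lambda_2$, on the mixed dataset.*

In particular, this covers minibatch SGD with no added noise.

## 7 Conclusions and future work

Learning the interpolation can do something that choosing among separately trained layers cannot: it carries weights from a layer that is easy to train to a layer that is accurate. The gain can be exponential even when the final layer is an ordinary GAT. Final values of $\lambda_1,\lambda_2$ should therefore not be read as a recommendation to retrain that architecture from scratch.

Our results concern one layer, synthetic data and large degrees, and we have not optimized the polynomials. The lower bounds apply to runs that start afresh, as in cross-validation. They do not exclude a hand-designed schedule that transfers weights between values of $\lambda_2$. Deep stacks and teachers with several hidden directions remain open.

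# Appendix

## A Theoretical results

### A.1 A hard example for fixed layers

We first describe the keys in the model of §4. Let $H_j$ be the mean feature vector of the outer neighbors of $j$. The key $\tilde X_j$ is a deterministic positive multiple of $K_j=X_j+tH_j$, and the query is a function of $\sum_jX_j$.

We have $z_j\mid x_j\sim\mathcal N(\kappa x_j,\kappa(1-\kappa))$. Also, $\langle\mu,H_j\rangle$ equals $pz_j$ plus independent noise of variance $(1-q)/D$. Hence

$$\langle\mu,K_j\rangle=(1+qt)x_j+t\sqrt V\,G_j,\tag{6}$$

where $G_j\sim\mathcal N(0,1)$ is independent of $x_j$, and $(1-p)/D\le V\le2$. The components of $X_j$ and $H_j$ orthogonal to $\mu$ are independent of $(x_j,G_j)$ and of each other, with variances $1$ and $1/D$. Different $j$ are independent.

For $\phi\in\mathbb R^r$ put

$$F_j(\phi)=\frac{e^{B\cos\phi_j}}{\sum_le^{B\cos\phi_l}}-\frac1r=\sum_{k\in\mathbb Z^r}\hat F_j(k)e^{i\langle k,\phi\rangle}.$$

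Smoothness gives $\sum_k|\hat F_j(k)|\le C$. If $k$ is a multiple of $\mathbf 1$, then $\hat F_j(k)$ does not depend on $j$ by symmetry, so it vanishes because $\sum_jF_j=0$. For every other $k$, the projection $k^\perp$ orthogonal to $\mathbf 1$ satisfies $|k^\perp|^2=\frac1r\sum_{l<l'}(k_l-k_{l'})^2\ge\frac12$.

**Lemma 6.** *Let $\phi$ be Gaussian with any mean and covariance $\sigma^2(I-\mathbf{11}^\top/r)$. Then $|\mathbb EF_j(\phi)|\le Ce^{-\sigma^2/4}$. For every convex set $\mathcal A$, also $|\mathbb E[1_{\mathcal A}(\phi)F_j(\phi)]|\le C/\sigma$.*

This covariance is that of independent Gaussians of variance $\sigma^2$ conditioned on their sum.

*Proof.* Each Fourier mode has expectation of modulus $e^{-\sigma^2|k^\perp|^2/2}$, which gives the first claim. For the second, condition on all Gaussian coordinates except the one along $k^\perp$. What remains is the integral of a wave of frequency $\sigma|k^\perp|$ against the standard Gaussian density on an interval. Integration by parts bounds it by $1/(\sigma|k^\perp|)$. Sum over $k$. ∎

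**Lemma 7.** *Let $Z_1,\dots,Z_r\sim\mathcal N(0,I_d)$, an auxiliary variable $W$, and the uniform unit vector $\mu$ be independent. Let $\phi_l=\psi_l(W)+\omega\langle\mu,Z_l\rangle$, with $\omega=6\sqrt d$. For every vector-valued $J(Z,W)$,*

$$\mathbb E_\mu\big|\mathbb E_{Z,W}[J\,F_j(\phi)]\big|\le Ce^{-d/32}(\mathbb E|J|^2)^{1/2}.$$

*Proof.* Fix $W$, and regard $F^\mu=F_j(\phi)$ as an element of $L^2(Z)$. Suppose $|\langle\mu,\mu'\rangle|\le\frac12$. The product of a mode $k\ne0$ of $F^\mu$ and a mode $k'\ne0$ of $F^{\mu'}$ has expectation of modulus

$$\exp\Big(-\tfrac{\omega^2}2\big(|k|^2+|k'|^2+2\langle k,k'\rangle\langle\mu,\mu'\rangle\big)\Big)\le e^{-\omega^2/2}.$$

For independent $\mu,\mu'$, the supposition fails with probability at most $2e^{-d/8}$. Thus $\mathbb E\langle F^\mu,F^{\mu'}\rangle^2\le Ce^{-d/8}$.

This is the squared Hilbert–Schmidt norm of the operator $\mathbb E_\mu F^\mu\otimes F^\mu$. So for scalar $J$ we get $\mathbb E_\mu\langle J,F^\mu\rangle^2\le Ce^{-d/16}\|J\|^2$. Sum over the coordinates of $J$, average over $W$, and apply Jensen's inequality. ∎

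**Lemma 8.** *Suppose that a map $J_0$, not depending on $\mu$, satisfies for every fixed $\theta$*

$$\mathbb E_\mu|\nabla L(\theta)-J_0(\theta)|\le\Gamma e^{-cd},\qquad\Pr_\mu\big(\mathrm{accuracy}(\theta)>1/r+C/\nu\big)\le e^{-cd}.$$

*Then the model stays at chance.*

*Proof.* Run the method a second time with $J_0$ in place of $\nabla L$. The iterates $\theta^0_n$ of this run are independent of $\mu$. While the two runs agree, couple their next observations optimally. They first differ at step $n$ with probability at most $\mathbb E|\nabla L(\theta_n^0)-J_0(\theta_n^0)|/\tau\le\Gamma e^{-cd}/\tau$. Sum over $n$, and apply the second hypothesis to $\theta^0_T$. ∎

**Proof of Theorem 1.** (a) When $\lambda_1=0$ the output does not depend on $\lambda_2$, so we may assume $t\ge1$. By (6),

$$\sigma^2:=\omega^2\,\mathrm{Var}(x_j\mid K_j)=\frac{\omega^2t^2V}{(1+qt)^2+t^2V}\ge\frac{\omega^2V}6\ge\frac{\nu^2}{48}.$$

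Condition on the keys, on $\sum_jX_j$, and on the components of all $X_j$ orthogonal to $\mu$. This fixes the attention coefficients, and $\phi=(\omega x_j)_j$ has the law in Lemma 6. The argument of $f$ is affine in $\phi$, so the set on which the prediction $\hat y$ equals $j$ is convex. Finally,

$$\mathrm{accuracy}-\frac1r=\sum_j\mathbb E\big[1\{\hat y=j\}F_j(\phi)\big],\tag{7}$$

and Lemma 6 bounds this by $C/\nu$.

(b) The inputs $X_1,\dots,X_r$ are independent standard Gaussians for every $\mu$. Let $J_0$ be the gradient under uniformly random labels. It does not depend on $\mu$, and

$$\nabla L(\theta)-J_0(\theta)=\sum_j\mathbb E\big[\nabla\ell(\theta;\text{input},j)F_j(\phi)\big].\tag{8}$$

Apply Lemma 7 to (7) and (8). With Markov's inequality, this verifies both hypotheses of Lemma 8. ∎

### A.2 A solution for L-CAT

Let $\mathcal K$ be the convex parameter set, with $w$ unconstrained. Define the *slope*

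$$s(\theta)=\sup\{-\langle\nabla L(\theta),\zeta\rangle:\ \theta+\zeta\in\mathcal K,\ |\zeta|\le1\}.$$

By convexity of $\mathcal K$, every feasible displacement $\zeta$ satisfies $-\langle\nabla L,\zeta\rangle\le s\max(1,|\zeta|)$.

**Lemma 9.** *Let $\beta\ge1$ bound $|\nabla L|$ and $\|\nabla^2L\|$ at feasible points within distance $\frac12$ of any possible iterate, and let $\eta=1/(4\beta)$. Suppose that $L(\theta_0)=\log r$ and $s(\theta_0)\ge s_0$, and put $b=\eta s_0^2/16$. Suppose also that $s(\theta)\ge s_1$ at every possible iterate with*

$$L_*+\epsilon/2\le L(\theta)\le\log r-b.$$

*Then $L(\theta_T)\le L_*+\epsilon$ for some $T,\tau^{-1}\le\mathrm{poly}(\beta,1/s_0,1/s_1,1/\epsilon)$.*

*Proof.* Take $\tau\le1$. The step $\zeta^+$ of (3) has length at most $\frac12$. Among feasible displacements it minimizes

$$M(\zeta)=\langle\nabla L+\mathrm{err},\zeta\rangle+|\zeta|^2/(2\eta).$$

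Since $\tau|\zeta|\le\eta\tau^2+|\zeta|^2/(4\eta)$, smoothness gives, for every feasible $\zeta$,

$$L(\theta+\zeta^+)-L(\theta)\le M(\zeta^+)+\eta\tau^2\le\langle\nabla L,\zeta\rangle+|\zeta|^2/\eta+2\eta\tau^2.$$

Choose $\zeta$ to be $\eta s/2$ times a maximizer in the definition of $s$. The change in loss is then at most $-\eta s^2/4+2\eta\tau^2$.

Set $T=\lceil8\log r/(\eta s_1^2)\rceil+2$. Choose $\tau\le\min(s_0,s_1)/4$ with $2\eta\tau^2T\le\min(b,\epsilon/2)$. The first step lowers the loss by at least $2b$, so all later iterates have $L\le\log r-b$. Each step from a loss of at least $L_*+\epsilon/2$ then gains $\eta s_1^2/8$. As $L\ge0$, the loss falls below $L_*+\epsilon/2$ by time $T$. Afterwards it can rise by at most $\epsilon/2$. ∎

We now analyze the model (4). The assumption on $D$ implies that $d$, $\omega^2$ and $1/v$ are at most $D$. Norms and inner products of functions refer to the standard Gaussian measure. For $|g|\le B$, define

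$$\Phi(g)=\mathbb E\log\sum_je^{g(U_j)},\qquad S_g(x)=\mathbb E\frac{e^x}{e^x+\sum_{j\ge2}e^{g(U_j)}},$$

where the $U_j$ are independent standard Gaussians. On $[-B,B]$ we have $c_0\le S_g'\le1$ for a constant $c_0>0$.

Let $P=S_{g_*}\circ g_*$, so that $P(x)=\Pr(y=1\mid x_1=x)$ and $\mathbb EP=1/r$. Expand $P=\sum_k\hat P_k\mathrm{He}_k$ in orthonormal Hermite polynomials, and put

$$P_\rho(u)=\mathbb E\,P\big(\rho u+\sqrt{1-\rho^2}\,G\big)=\sum_k\rho^k\hat P_k\mathrm{He}_k(u),\qquad G\sim\mathcal N(0,1).$$

For $l\le4$ we have $|P^{(l)}|\le C\omega^l$, and hence $\sum_kk^l\hat P_k^2\le C\omega^{2l}$. It follows that $P_\rho$ is $C\omega$-Lipschitz, and that

$$\|\partial_\rho P_\rho\|\le C\omega^2,\qquad\|\partial_\rho^2P_\rho\|\le C\omega^4.\tag{9}$$

We also need three facts about the tents.

- They sum to at most one, so Jensen's inequality gives $\|g_a\|\le|a|$ for all $a$. For feasible $a$ we have $|g_a|\le B$.
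- The feasible box for $a$ has diameter at most $4B/\sqrt\Delta$.
- Let $\varphi$ be $C\omega$-Lipschitz with $|\varphi|\le B$. Its interpolant $\mathcal I\varphi$, given by $a_k=\sqrt\Delta\,\varphi(k\Delta)$, is feasible. It satisfies $\|\mathcal I\varphi-\varphi\|\le C\omega\Delta$, because $\Pr(|U_1|>1/\Delta)\le\Delta^2$.

**Lemma 10.** *With $g=\lambda_1g_a$, the loss and its derivative in $g$ are*

$$L=\Phi(g)-r\langle g,P_\rho\rangle,\qquad\mathrm dL[\varphi]=r\langle S_g\circ g-P_\rho,\varphi\rangle.\tag{10}$$

*The loss is convex in $g$. For $\frac12\le|w|\le\frac32$, its gradient and Hessian in $\theta$ are bounded by some $\beta=\mathrm{poly}(D)$ that does not depend on $\Delta$.*

*Proof.* By (6), the pairs $(U_j,x_j)$ are independent standard bivariate Gaussians with correlation

$$\rho=\frac{m(1+qt)}{\big(m^2((1+qt)^2+t^2V)+|w_\perp|^2(1+t^2/D)\big)^{1/2}}.\tag{11}$$

This gives (5). It also gives $\mathbb E\Psi_y=r\,\mathbb E[g(U_1)P(x_1)]$, and hence (10).

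The second derivative of $\Phi$ in a direction $\varphi$ lies in $[0,r\|\varphi\|^2]$. The map $(a,\lambda_1)\mapsto g\in L^2$ has its first two derivatives bounded by $C$. The denominator in (11) is at least $|w|$, so the first two derivatives of $\rho$ are at most $\mathrm{poly}(D)$. Combine these bounds with (9). ∎

**Lemma 11.** *If $\Delta\le cv/\omega$, then $s(\theta_0)\ge D^{-2}$ with probability at least $1-\delta$.*

*Proof.* With probability at least $1-\delta$ we have $|m|\ge\delta/\sqrt d$. At $t=D$, equation (5) gives $\rho^{-2}\le1/\kappa+3/(m^2q^2D)$. Hence $\rho^2\ge\kappa-Cd/(\delta^2D)$.

The variance $\mathrm{Var}\,P_\rho=\sum_{k\ge1}\rho^{2k}\hat P_k^2$ is increasing and $C\omega^2$-Lipschitz in $\rho^2$, and it equals $v$ at $\rho^2=\kappa$. The assumption on $D$ therefore gives $\mathrm{Var}\,P_\rho\ge v/2$.

Let $\varphi$ be $P_\rho-1/r$ times a cutoff that equals one on $|u|\le2/\sqrt v$ and falls linearly to zero over one further unit. By Chebyshev's inequality, $\langle\varphi,P_\rho-1/r\rangle\ge v/4$. So $\langle\mathcal I\varphi,P_\rho-1/r\rangle\ge v/8$. The coefficient vector of $\mathcal I\varphi$ has squared norm at most $4/\sqrt v+3\le9/v$. At $g=0$ we have $S_g\circ g=1/r$, so (10) gives $s(\theta_0)\ge v^{3/2}/12\ge D^{-2}$. ∎

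The next lemma is the main step. It shows that a nearly stationary point that beats random guessing is nearly optimal.

**Lemma 12.** *Let $\theta$ be feasible, with $|w|=1$, slope $s$, and $L\le\log r-b$ for some $b\in(0,1)$. Put*

$$\mathcal E=\frac s{b\sqrt\Delta}+\omega\Delta.$$

*If $\mathcal E\le c(b/\omega)^4$, then $L-L_*\le C\mathcal E+C\omega^2Ds/b^2$.*

*Proof.* Jensen's inequality gives $\Phi(g)\ge\log r+\mathbb Eg$, so $r\,\mathrm{Cov}(g,P_\rho)\ge b$. Consequently

$$\rho\ne0,\qquad\mathrm{Var}(g)^{1/2}\ge b/r,\qquad\lambda_1\ge b/(rB).$$

*Step 1: the profile is nearly optimal.* Let $\varphi$ be $C\omega$-Lipschitz with $|\varphi|\le B$, and split

$$g-\varphi=(\lambda_1-1)g_a+(g_a-\mathcal I\varphi)+(\mathcal I\varphi-\varphi).$$

Apply $\mathrm dL$ to each term. The first gives at most $s$, because moving $\lambda_1$ to $1$ is feasible. The second gives at most $4Bs/(\lambda_1\sqrt\Delta)$, by the diameter of the box. The third gives at most $C\omega\Delta$. Thus

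$$\mathrm dL[g-\varphi]\le C\mathcal E.\tag{12}$$

*Step 2: the profile rewards a larger $|\rho|$.* Let $\bar g(u)$ be the point of $[-B,B]$ at which $S_g$ is closest to $P_\rho(u)$. Then $\bar g$ is a nondecreasing, $c_0^{-1}$-Lipschitz function of $P_\rho$. In particular, $\bar g$ is $C\omega$-Lipschitz and

$$\bar g'P_\rho'\ge c_0(\bar g')^2\quad\text{almost everywhere.}$$

We also have $(S_g\circ\bar g-P_\rho)(g-\bar g)\ge0$ pointwise. Indeed, the first factor vanishes unless $\bar g=\pm B$, and in that case the two factors have the same sign. Using $S_g'\ge c_0$ and (12), we obtain

$$rc_0\|g-\bar g\|^2\le\mathrm dL[g-\bar g]\le C\mathcal E.$$

The operator $\rho\partial_\rho$ multiplies the $k$-th Hermite coefficient of $P_\rho$ by $k$. Together with the Gaussian Poincaré inequality, this gives

$$\langle\bar g,\rho\partial_\rho P_\rho\rangle=\langle\bar g',P_\rho'\rangle\ge c_0\|\bar g'\|^2\ge c_0\mathrm{Var}\,\bar g.$$

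The hypothesis on $\mathcal E$ implies $\mathrm{Var}(\bar g)^{1/2}\ge b/(2r)$. By (9) and the same hypothesis,

$$-\rho\,\partial_\rho L=r\langle g,\rho\partial_\rho P_\rho\rangle\ge rc_0\mathrm{Var}\,\bar g-C\omega^2\sqrt{\mathcal E}\ge cb^2.\tag{13}$$

*Step 3: $|\rho|$ can be increased.* Move $(w,\lambda_2)$ in the direction $(-2w_\perp,-\lambda_2)$, which is feasible and has length at most $\sqrt5$. Denote derivatives in this direction by dots. From (5),

$$\dot R_1=-\frac{2R_1}{1+qt},\qquad\dot R_2=\Big(-4-\frac{2t^2/D}{1+t^2/D}+\frac{2qt}{1+qt}\Big)R_2\le-2R_2.$$

Since $\rho^{-2}=1+R_1+R_2$, we get $\dot\rho/\rho\ge(1-\rho^2)/(1+D)$. By (13),

$$\sqrt5\,s\ge-\dot L\ge cb^2\,\frac{1-\rho^2}{1+D}.$$

Hence $1-\rho^2\le CDs/b^2$.

*Step 4: comparison with the teacher.* Take $\varphi(u)=g_*(\mathrm{sign}(\rho)u)$. At correlation $\mathrm{sign}(\rho)$ this profile has loss $L_*$. By (9), its loss at correlation $\rho$ is at most $L_*+C\omega^2(1-\rho^2)$. By convexity and (12), the loss of $g$ exceeds that of $\varphi$ by at most $C\mathcal E$. Step 3 completes the proof. ∎

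**Proof of Theorem 2.** Take $\beta$ from Lemma 10 and $s_0=D^{-2}$. These fix $\eta$ and $b\ge1/\mathrm{poly}(D)$ in Lemma 9, independently of $\Delta$.

Now choose $\Delta$, and then $s_1$, as sufficiently small inverse polynomials in $D/\epsilon$. Lemma 11 applies. By Lemma 12, a point with $L\le\log r-b$ and $s<s_1$ has $L<L_*+\epsilon/2$. So Lemma 9 gives $L(\theta_T)\le L_*+\epsilon$.

It remains to bound $t=\lambda_2D$. Put $\chi_j=g(U_j)-g_*(x_j)$, and let $\bar\chi$ be their average. The excess loss is the expected Kullback–Leibler divergence between two softmax distributions with logits in $[-B,B]$. Hence

$$L-L_*\ge c\,\mathbb E\sum_j(\chi_j-\bar\chi)^2\ge c\,\mathrm{Var}\,\chi_1\ge c\,\mathbb E\,\mathrm{Var}(g_*(x_1)\mid U_1)\ge c(1-\rho^2)\mathrm{Var}\,g_*.$$

Here $\mathrm{Var}\,g_*\ge\mathrm{Var}\,P\ge v\ge1/D$. Also $1-\rho^2\ge R_1/(1+R_1)\ge ct^2/D^3$. So $t^2\le CD^4(L-L_*)$. Applying the first part with $c\epsilon^2/D^4$ in place of $\epsilon$ proves both claims. ∎

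**Minibatches.** Let $\varsigma^2=\mathbb E\langle w,K_j\rangle^2\ge1$, so that $U_j=\langle w,K_j\rangle/\varsigma$. The chain rule expresses $\nabla L$ through $\varsigma^2$, its gradient, and the expected partial derivatives of the per-example loss in $(\theta,\varsigma)$. Each is the mean of a variable with polynomial second moment.

Changing $\varsigma$ by a factor $1\pm x$, for $x\le\frac12$, moves $U_j$ across a knot with probability at most $x\,\mathrm{poly}(1/\Delta)$. By Cauchy–Schwarz, it changes the expected partial derivatives by at most $\sqrt x\,\mathrm{poly}(D/\epsilon)$. At each step, use one fresh batch for the normalizer and another for the loss. By Chebyshev's inequality, batches of size $\mathrm{poly}(D/(\epsilon\delta))$ give error at most $\tau$ in all steps with probability $1-\delta$.

**Proof of Corollary 3.** On the periodic instance, $P(x)=\sum_{n\ge0}A_n\cos(n\omega x)$ with $|A_n|\le2$. Since $S_{g_*}'\ge c_0$,

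$$A_1=\frac1\pi\int_0^{2\pi}S_{g_*}(B\cos\phi)\cos\phi\,d\phi\ge c_0B.$$

We have $\Pr(y=1\mid z_1)=\sum_nA_ne^{-n^2\nu^2/2}\cos(n\omega z_1)$. The density of $\omega z_1$ modulo $2\pi$ is at least half the uniform density, so $v\ge A_1^2e^{-\nu^2}/4\ge c/d$. Thm. 2 therefore applies with $\delta=O(d^{-1/2})$.

The phases converge to uniform in total variation, so the teacher's accuracy is at least $0.999-o(1)$. By Pinsker's inequality, excess loss $\epsilon$ costs at most $\sqrt{2\epsilon}$ in accuracy. Take $\epsilon=10^{-5}$.

Now freeze $\lambda_1$ and $\lambda_2$. Thm. 1(a) covers $t\ge1$, so let $t<1$. Then (11) gives $|\rho|\le2|m|$. For a fixed unit vector $w$, we thus have $|\rho|\le\frac12$ outside an event of probability $2e^{-d/32}$ over $\mu$. For such $\rho$, the formula

$$P_\rho(u)=\sum_nA_ne^{-n^2\omega^2(1-\rho^2)/2}\cos(n\omega\rho u)$$

shows that $\|P_\rho-A_0\|+\|\partial_\rho P_\rho\|\le e^{-cd}$. So $\nabla L$ is within $e^{-cd}$ of $J_0=\nabla(\Phi(g)-rA_0\mathbb Eg)$, which does not depend on $\mu$. On the exceptional event, both gradients are at most $\mathrm{poly}(d)$.

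When $|\rho|\le\frac12$, condition on $U_1,\dots,U_r$ and $\sum_jx_j$. Lemma 6 applies with $\sigma^2\ge3\omega^2/4$, and (7) bounds the accuracy by $1/r+e^{-cd}$. Lemma 8 finishes the proof. ∎

### A.3 A hard example for every frozen interpolation

On the mixed dataset the keys are

$$\tilde X_j=(1-u)X_j+uH_j,\qquad u=\frac{\lambda_2(d+1)}{1+\lambda_2(d+1)}\in\Big[0,\frac{d+1}{d+2}\Big].$$

**Proof of Theorem 4(a).** The score of neighbor $j$ is $\lambda_1B\cos(\phi_j+\chi_j)$, where

$$\chi_j=\omega\langle w-\mu,Z_j\rangle+\begin{cases}\omega(1-u)\xi_j&\text{for type I,}\\\nu u\,\xi_j&\text{for type II.}\end{cases}$$

Because of the uniform part of $Y_j$, the $\phi_j$ are independent and uniform modulo $2\pi$. They are also independent of the type and of all $\chi_j$.

Let $\Xi(\lambda)=\mathbb E\log\sum_je^{\lambda B\cos\phi_j}$. This function is convex, with $\Xi(0)=\log r$, $\Xi'(0)=0$ and $0<\Xi'(1)\le B$. Since $\mathbb E\sin\chi_j=0$, the loss is

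$$L=\Xi(\lambda_1)-\lambda_1\Xi'(1)\,Q,\qquad Q=\mathbb E\cos\chi_j=Q_1+Q_2,$$

where

$$Q_1=d^{-3}e^{-(|w-\mu|^2+\omega^2(1-u)^2)/2},\qquad Q_2=(1-d^{-3})e^{-(\omega^2|w-\mu|^2+\nu^2u^2)/2}.$$

The teacher's loss is $L_*=\Xi(1)-\Xi'(1)$. The first two derivatives of $L$ are bounded by $\beta=\mathrm{poly}(d)$. Initially $L=\log r$, and increasing $\lambda_1$ shows that the slope is at least $s_0=\Xi'(1)d^{-3}/e$.

Let $b$ be as in Lemma 9, and consider a point with $L\le\log r-b$ and $s<s_1:=bd^{-4}$. Put $\Lambda=\lambda_1\Xi'(1)$. Since $\Xi\ge\log r$, we have $\Lambda\ge\Lambda Q\ge b$. Next,

$$\nabla_wL=\Lambda(Q_1+\omega^2Q_2)(w-\mu).$$

Hence $|w-\mu|\le s/b\le d^{-4}$, which gives $Q_2\ge\frac12d^{-1/2}$.

Suppose that $u\ge1/d$. Using $xe^{-x^2/2}\le1$, we find

$$-\partial_uQ=\nu^2uQ_2-\omega^2(1-u)Q_1\ge\tfrac12d^{-3/2}-\omega d^{-3}\ge\tfrac14d^{-3/2}.$$

Moving $\lambda_2$ in the direction $-\lambda_2$ lowers $u$ at rate $u(1-u)\ge1/(2d+4)$. So $s\ge cbd^{-5/2}$, a contradiction.

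Therefore $u<1/d$, and $Q\ge1-1/d$. Convexity in $\lambda_1$ now gives

$$L\le\Xi(1)-\Xi'(1)Q+s\le L_*+2B/d.$$

Lemma 9 applies with $\epsilon=5B/d$, and Pinsker's inequality gives accuracy at least $0.99$. The per-example gradient has polynomial second moment, so polynomial minibatches again suffice. ∎

**Proof of Theorem 4(b).** The output depends only on the keys and the query, whose joint law does not depend on $\mu$. Let $\mathcal G$ be generated by the type, the keys, all $Z_j$, the uniform parts of all $Y_j$, and $\sum_jY_j$.

The query is $\mathcal G$-measurable. For type II this is immediate. For type I, the keys and $\sum_jY_j$ determine $\sum_j\xi_j$, because $u<1$. Given $\mathcal G$, the phases have the law in Lemma 6, with

$$\sigma_{\rm I}^2=\frac{\omega^2(1-u)^2}{1+(1-u)^2},\qquad\sigma_{\rm II}^2=\frac{\nu^2u^2}{1+\nu^2u^2/\omega^2}.$$

If $u\ge\frac12$, then $\sigma_{\rm II}^2\ge\nu^2/8$. By (7), every choice of weights has accuracy at most $1/r+d^{-3}+Cd^{-1/32}$.

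If $u<\frac12$, then $\sigma_{\rm I}^2\ge\omega^2/5$. Split (7) and (8) by type. By Lemma 6, type I contributes at most $e^{-cd}$ to (7) and $\Gamma e^{-cd}$ to (8). For type II, apply Lemma 7 with $W=(Y,\xi)$ and $\psi_l=\omega Y_l$. It gives the same bounds in expectation over $\mu$. Markov's inequality and Lemma 8 complete the proof. ∎

**Proof of Corollary 5.** On the mixed dataset with $u\ge\frac12$, we have just shown that no predictor is accurate. In the other cases, suppose that a learner succeeds with $N=\mathrm{poly}(d)$ examples, and choose $k$ with $Nd^{-k}\to0$. We simulate its data from continuous LWE samples, following Song et al. (2021).

For the periodic instance, take $r$ samples. Use their first entries as $X_1,\dots,X_r$, and use their second entries as phases to draw the label. For a type II example, use the first entries as the $Z_j$, draw $Y_j$ and $\xi_j$ ourselves, and add $\omega Y_j$ to the phases. For a type I example, draw all features ourselves and attach a uniform label.

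Suppose that the samples are planted. Each simulated example is then within $O(d^{-k})+e^{-cd}$ of a true one in total variation. This follows from the Lipschitz continuity of $F_j$ and, for type I, from Lemma 6. So the learner predicts the label of a fresh simulated example with probability at least $1/r+0.01-o(1)$.

If instead the second entries are uniform, all labels are uniform and independent of the inputs, and this probability is exactly $1/r$. Checking one prediction thus distinguishes the two cases with constant advantage. Since $6\sqrt d\ge2\sqrt{2\pi d}$, the theorem of Bruna et al. (2021) gives the excluded quantum algorithm. ∎
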